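\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\newcommand{\Vf}{V^{\mathrm f}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{No universal terminal cost for strictly pre-dissipative polynomial receding horizon control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gr\"une and Zanon showed that, under regularity conditions, a sufficiently large terminal cost practically stabilizes strictly pre-dissipative receding horizon control for all long horizons. In this note we show that the growth needed for this can be arbitrarily fast, even for unconstrained planar polynomial problems of fixed degree. For a family depending on an irrational parameter $\theta$ we determine this growth up to constants. In particular, a polynomial terminal cost that works for all long horizons exists if and only if $\theta$ is not a Liouville number.
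\end{abstract}

\section{Introduction}

Stability of receding horizon control with a general stage cost is usually derived from strict dissipativity. Without terminal conditions one obtains practical asymptotic stability for long horizons \cite{Gru13,GP17}, and with a control Lyapunov function as terminal cost and a matching terminal constraint one obtains asymptotic stability \cite{ARA11}. If the storage function $\lambda$ is not required to be bounded from below, one speaks of \emph{strict pre-dissipativity} \cite{GG18}. In that case the closed loop without terminal conditions may be unstable.

Gr\"une and Zanon \cite{GZ24} asked whether a simple terminal cost $\Vf$ can restore stability. They proved, under regularity conditions on the optimal value functions, that it is enough for $\Vf+\lambda$ to be bounded from below. This only constrains the growth of $\Vf$, so precise knowledge of $\lambda$ is not needed. Quadratic growth is sufficient for linear quadratic problems \cite{GZ24,ZG25}, and also for the polynomial example in \cite{GZ24}. One may therefore hope that polynomial problems always admit a polynomial terminal cost, or at least that some fast growing function serves all problems of a given dimension and degree.

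We show that both hopes fail. Throughout, the terminal cost does not depend on the horizon, and we call it \emph{stabilizing} if it yields the conclusion of \cite{GZ24}, that is, semiglobal practical asymptotic stability for all sufficiently long horizons. We work with a class of unconstrained, controllable, strictly pre-dissipative polynomial problems, which we call regular. For each of them, all sufficiently large terminal costs are stabilizing.

Our main result, Theorem~\ref{thm:main}, concerns a family of regular planar problems with a common stage cost, whose dynamics contain a rotation by the angle $\pi\theta$ with $\theta$ irrational. Up to constants in the value and in the argument, the growth that a stabilizing terminal cost needs at radius $r$ is
\[ r^3Q_\theta(r), \]
where $Q_\theta(r)$ is the first continued fraction denominator of $\theta$ that is at least $r$. Hence the critical exponent for $\Vf(x)=|x|^\nu$ is two plus the irrationality exponent of $\theta$, and any given terminal cost fails for a residual set of parameters. For terminal costs of more than cubic growth the optimal control problems are solvable. If such a terminal cost violates our lower bound, then along a sequence of horizons the closed loop started \emph{at the optimal equilibrium} moves arbitrarily far in its first step. We also show that regular problems with a scalar state always admit a polynomial stabilizing terminal cost, and we give a planar problem with integer coefficients that needs exponential growth.

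It is known that stable polynomial vector fields need not have polynomial Lyapunov functions, see \cite{AKP11,ZZG26} and, for an example with an irrational parameter, \cite{BR05}. Such results do not answer our question. A terminal cost only has to majorize $-\lambda$, and the Lyapunov function in \cite{AKP11}, for instance, has a quadratic majorant. Moreover, we have to prove instability of the closed loop, and not only the failure of a sufficient condition. A different limitation, the undecidability of global stability for constrained linear model predictive control, is shown in \cite{Lof26}. The idea of combining a rotation with an action that is effective only in a special direction comes from switched linear systems \cite{Koz90,PJ15,DZ25}, and continued fractions are used in \cite{DZ25} to compute the stabilizability radius of such a system. The main additional ingredient here is a polynomial stage cost that allows large temporary gains and yet, by a pigeonhole argument, is strictly pre-dissipative for every irrational $\theta$.

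Section~\ref{sec:problem} fixes the setting. The results are stated and proved in Section~\ref{sec:results}, Section~\ref{sec:example} presents the example with integer coefficients, and Section~\ref{sec:conclusion} closes with open questions.

\section{Problem Statement}\label{sec:problem}

\subsection{Receding Horizon Control}

Let $x_{k+1}=f(x_k,u_k)$ be a system with $x_k\in\R^{n_x}$ and $u_k\in\R^{n_u}$, without constraints. Given a stage cost $\ell$ and a terminal cost $\Vf$, the receding horizon optimal control problem (RH-OCP) with horizon $N$ and initial state $x_0=x$ is
\begin{equation}\label{eq:ocp}
V_N(x):=\inf_{u_0,\ldots,u_{N-1}}\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+\Vf(x_N).
\end{equation}
The functions $f$ and $\ell$ are polynomials, while $\Vf$ is an arbitrary continuous function. Minimizers are denoted by $x_k^\star,u_k^\star$. Choosing one for each $x$ and setting $\mu_N(x):=u_0^\star$ gives the closed loop
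\begin{equation}\label{eq:cl}
\hat x_{j+1}=f(\hat x_j,\mu_N(\hat x_j)).
\end{equation}
The equilibrium of interest is $(0,\bar u)$, with $f(0,\bar u)=0$ and $\ell(0,\bar u)=0$. We write $|\cdot|$ for the Euclidean norm. Constants denoted by $C$ may change from line to line.

\begin{Definition}\label{def:stab}
The terminal cost $\Vf$ is \emph{stabilizing} if there are $\beta\in\mathcal{KL}$, $\Delta(N)\to\infty$ and $\delta(N)\to0$ such that, for all sufficiently large $N$ and some choice of $\mu_N$, the solutions of \eqref{eq:cl} with $|\hat x_0|\le\Delta(N)$ are well defined and satisfy
\[ |\hat x_j|\le\max\{\beta(|\hat x_0|,j),\,\delta(N)\}\quad\text{for all } j\ge0. \]
\end{Definition}

\subsection{Strict pre-dissipativity}

The RH-OCP is \emph{strictly pre-dissipative} if there are a continuous storage function $\lambda$ and $\alpha\in\mathcal K$ with
\[ L(x,u):=\ell(x,u)+\lambda(x)-\lambda(f(x,u))\ge\alpha(|x|) \]
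for all $x,u$. We normalize $\lambda(0)=0$. Summation shows that every trajectory satisfies
\begin{equation}\label{eq:diss}
\lambda(x_n)-\lambda(x_0)\le\sum_{k=0}^{n-1}\ell(x_k,u_k).
\end{equation}
The rotated problem, with stage cost $L$ and terminal cost $\Vf+\lambda$, has the same minimizers as \eqref{eq:ocp}, and its optimal value function is $V_{\lambda,N}=V_N+\lambda$. We use the following special case of \cite[Theorem 3.9]{GZ24}. It enters only our sufficiency statements.

\begin{theorem}[Gr\"une and Zanon]\label{thm:GZ}
Let \eqref{eq:ocp} be solvable for all $x$ and $N$, and strictly pre-dissipative with a quadratic $\alpha$. Let $\Vf+\lambda$ be bounded from below. Suppose there are $\gamma,\rho\in\mathcal K$ such that, for all $x$ and $N\ge1$,
\begin{align*}
|V_N(x)-V_N(0)|&\le\gamma(|x|),\\
|V_{\lambda,N}(x)-V_{\lambda,N}(0)|&\le\gamma(|x|),\\
V_{\lambda,N}(x)&\le\inf\nolimits_u\rho(L(x,u)).
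\end{align*}
Then $\Vf$ is stabilizing.
\end{theorem}

A lower bound is more informative when the problems are otherwise well behaved. We therefore impose the following strong conditions.

\begin{Definition}\label{def:reg}
The polynomial problem $(f,\ell)$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] The matrix $\partial_uf(0,\bar u)$ has rank $n_x$.
\item[(R2)] Every state can be steered to $0$ in finitely many steps. The states in any bounded set can be reached from $0$ in one step, using a bounded set of controls.
\item[(R3)] There is $\kappa>0$ such that, with
\[ d(x,u):=\kappa\,(|x|^2+|u-\bar u|^2), \]
every trajectory with $x_0=x_n=0$ satisfies $\sum_{k<n}\ell(x_k,u_k)\ge\sum_{k<n}d(x_k,u_k)$.
\end{itemize}
\end{Definition}

By (R1) and the implicit function theorem, there is a continuous map $\mathsf u$, defined near $(0,0)$, with
\begin{equation}\label{eq:local}
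f(x,\mathsf u(x,x'))=x',\qquad \mathsf u(0,0)=\bar u.
\end{equation}
Thus, if a control sequence steers $x$ to $0$, the same sequence followed by one correcting step steers all nearby states to $0$. By compactness, regular problems have the \emph{uniform return property}: the states in any bounded set can be steered to $0$ in a common number of steps, using a bounded set of controls.

\section{Main results}\label{sec:results}

We begin with three lemmas on regular problems. The first uses the classical construction of a storage function as an optimal cost \cite{Wil72}. For the role of controllability in its continuity, see also \cite{PM02}.

\begin{Lemma}\label{lem:storage}
A regular problem is strictly pre-dissipative, with a storage function for which $L\ge d/2$.
\end{Lemma}
\begin{IEEEproof}
Put $s:=\ell-d/2$ and let $\Phi(x)$ be the infimum of $\sum_ks(x_k,u_k)$ over all finite trajectories from $x$ to $0$. Fix $R>0$. If $|x|\le R$, we can close any such trajectory by a step from $0$ to $x$. Hence (R2) and (R3) give
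\begin{equation}\label{eq:coerc}
\sum\nolimits_ks(x_k,u_k)\ge\tfrac12\sum\nolimits_kd(x_k,u_k)-C,
\end{equation}
where $C$ depends only on $R$. Together with the uniform return property, this shows that $\Phi$ is bounded on bounded sets. Moreover, $\Phi(0)=0$ by (R3), and
\begin{equation}\label{eq:Phi}
\Phi(x)\le s(x,u)+\Phi(f(x,u)).
\end{equation}
So $\lambda:=-\Phi$ yields $L\ge d/2$, and it remains to prove continuity. Near $0$, \eqref{eq:local} and \eqref{eq:Phi} give
\[ -s(0,\mathsf u(0,x))\le\Phi(x)\le s(x,\mathsf u(x,0)), \]
so $\Phi$ is continuous at $0$.

Now let $|x|\le R$ and $0<\varepsilon\le1$. Take a trajectory from $x$ to $0$ that attains $\Phi(x)$ up to $\varepsilon$. By \eqref{eq:coerc}, its sum $\sum_kd(x_k,u_k)$ is bounded in terms of $R$. Thus its controls lie in a compact set depending only on $R$, and $|x_n|\le\varepsilon$ for some $n$ bounded in terms of $R$ and $\varepsilon$. Apply the first $n$ controls to a state $x'$. If $|x'-x|$ is small enough, depending only on $R$ and $\varepsilon$, then $x_n$ and the partial sum of $s$ each change by at most $\varepsilon$. By \eqref{eq:Phi},
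\[ \Phi(x')\le\Phi(x)+2\varepsilon+2\sup_{|z|\le2\varepsilon}|\Phi(z)|. \]
Exchanging $x$ and $x'$ shows that $\Phi$ is uniformly continuous on the ball of radius $R$.
\end{IEEEproof}

In particular, $(0,\bar u)$ is the unique optimal steady state. From now on, $\lambda$ denotes the storage function from Lemma~\ref{lem:storage}. The next lemma shows that the technical assumptions of Theorem~\ref{thm:GZ} hold automatically.

\begin{Lemma}\label{lem:suff}
For a regular problem, $\Vf$ is stabilizing whenever $\Vf+\lambda$ is bounded from below.
\end{Lemma}
\begin{IEEEproof}
We may assume $\Vf(0)=0$. The objective of the rotated problem is continuous and at least $\frac\kappa2\sum_k|u_k-\bar u|^2-C$. Hence minimizers exist and each $V_{\lambda,N}$ is continuous. Since waiting at the equilibrium is free, the numbers $b_N:=V_{\lambda,N}(0)$ are nonincreasing, with $b_0=0$. They are bounded from below, so they converge.

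By \eqref{eq:local}, for $x$ near $0$ and all $N\ge1$,
\[ b_{N+1}-\varepsilon(x)\le V_{\lambda,N}(x)\le b_{N-1}+\varepsilon(x), \]
where $\varepsilon(x)\to0$ as $x\to0$. Using this for large $N$, and continuity for the finitely many other $N$, we see that $\sup_N|V_{\lambda,N}(x)-b_N|\to0$ as $x\to0$. This supremum is also bounded on bounded sets. Indeed, the controls from the uniform return property, truncated or extended by $\bar u$, bound $V_{\lambda,N}$ from above independently of $N$.

So the supremum is at most $\gamma(|x|)$ for some $\gamma\in\mathcal K$. Since $\lambda$ is continuous, we can enlarge $\gamma$ to obtain the bound for $V_N$ as well. Finally, $b_N\le0$ gives
\[ V_{\lambda,N}(x)\le\gamma(|x|)\le\gamma\big(\sqrt{2L(x,u)/\kappa}\big) \]
for all $u$. Thus Theorem~\ref{thm:GZ} applies.
\end{IEEEproof}

For the converse we use a shortcut. Consider a minimizer of \eqref{eq:ocp} with $x_0=0$ and $N\ge2$, and let $f(0,u')=x_2^\star$. Replacing the first two steps by the single step $u'$ gives
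\begin{equation}\label{eq:shortcut}
V_{N-1}(0)-V_N(0)\le\ell(0,u')-\ell(0,u_0^\star)-\ell(x_1^\star,u_1^\star).
\end{equation}

\begin{Lemma}\label{lem:nec}
If $\Vf$ is stabilizing for a regular problem, then there is $C>0$ such that
\begin{equation}\label{eq:linear}
V_N(0)\ge-CN\quad\text{for all sufficiently large }N.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
For large $N$, the state $x_1^\star=f(0,\mu_N(0))$ satisfies $|x_1^\star|\le1$. By dynamic programming we may choose the minimizer such that $u_1^\star=\mu_{N-1}(x_1^\star)$. Stability for the horizon $N-1$ then gives $|x_2^\star|\le\max\{\beta(1,1),1\}$. By \eqref{eq:diss}, the right-hand side of \eqref{eq:shortcut} is at most $\ell(0,u')-\lambda(x_2^\star)$. By (R2), $u'$ can be chosen such that this is bounded independently of $N$. Summation over $N$ proves the claim.
\end{IEEEproof}

\subsection{A family of planar problems}

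We identify $\R^2$ with $\mathbb C$ and write $r=|x|$ and $y=\im x$, and likewise $r_k,y_k$ for $x_k$. The control is $u=(v,w,\xi,\eta)\in\mathbb C\times\R^3$, and $\bar u=(0,1,0,0)$. For $\theta\in\R$ put $\omega=e^{\mathrm i\pi\theta}$ and
\begin{subequations}\label{eq:family}
\begin{align}
f(x,u)&=\omega\Big(x+w^2\big[v+(y^2-1)(1+|v|^2)x\big]\Big),\\
\ell(x,u)&=2r^2+|u-\bar u|^2+w^2r^2(1+|v|^2)^4\notag\\
&\quad+300\,r^4\big[(1-\xi y)^2+\xi^2\big]+\eta^6-3\eta^2r^2.
\end{align}
\end{subequations}
These are real polynomials of degrees $7$ and $12$, and $\ell$ does not depend on $\theta$. The controls $\xi$ and $\eta$ do not enter the dynamics. They serve to express non-polynomial terms through
\begin{equation}\label{eq:aux}
(1-\xi y)^2+\xi^2\ge\frac1{1+y^2},\qquad \eta^6-3\eta^2r^2\ge-2r^3,
\end{equation}
with equality for $\xi=y/(1+y^2)$ and $\eta=\sqrt r$, respectively. Taking $\kappa=1$, we obtain
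\begin{equation}\label{eq:c}
\ell(x,u)-d(x,u)\ge c(x):=r^2-2r^3+\frac{300\,r^4}{1+y^2}.
\end{equation}

For $w=0$ the state simply rotates. Away from the real axis it can then earn about $2r^3$ per step. Its modulus, however, can only be reduced close to the real axis, where a step costs an amount of order $r^4$.

Let $p_k/q_k$ be the continued fraction convergents of an irrational $\theta$. We use the following facts \cite{Khi64,Bug04}. The convergents are reduced fractions with
\begin{equation}\label{eq:cf}
\frac1{2q_kq_{k+1}}<\Big|\theta-\frac{p_k}{q_k}\Big|<\frac1{q_kq_{k+1}}.
\end{equation}
Every reduced fraction $p/q$ with $|\theta-p/q|<1/(2q^2)$ is a convergent. The irrationality exponent of $\theta$ is
\[ \tau(\theta)=1+\limsup_{k\to\infty}\frac{\log q_{k+1}}{\log q_k}\in[2,\infty], \]
and $\theta$ is a Liouville number if $\tau(\theta)=\infty$. We set
\[ Q_\theta(r):=\min\{q_k\mid q_k\ge r\}. \]

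\begin{theorem}\label{thm:main}
Let $\theta$ be irrational and consider \eqref{eq:family}.

(i) The problem is regular. If $\Vf(x)/|x|^3\to\infty$ as $|x|\to\infty$, then \eqref{eq:ocp} is solvable for all $x$ and $N$.

(ii) The terminal cost $\Vf$ is stabilizing if, for all sufficiently large $|x|$,
\[ \Vf(x)\ge605\,|x|^3Q_\theta(10|x|). \]

(iii) If $\Vf$ is stabilizing, then for all sufficiently large $r$,
\begin{equation}\label{eq:lower}
\max_{|x|=r}\Vf(x)\ge\tfrac15\,r^3Q_\theta(r/30000).
\end{equation}
This remains true if we only assume that, for all large $N$, problem \eqref{eq:ocp} with $x_0=0$ has a minimizer whose state $x_1^\star$ is bounded independently of $N$.
\end{theorem}

The constants are not optimized. In the proofs, $\langle t\rangle$ denotes the distance from $t$ to the nearest integer, so that
\[ 2\langle t\rangle\le|\sin\pi t|\le\pi\langle t\rangle. \]
The key step is the following lemma. It says that everything earned outside the strip $y^2\le2$ has been repaid once the cost of the next visit to the strip is included.

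\begin{Lemma}\label{lem:block}
If $y^2>2$, then $|f(x,u)|\ge|x|$ for all $u$. Moreover, every trajectory $x_0,\ldots,x_j$ with $y_k^2>2$ for $k<j$ and $y_j^2\le2$ satisfies $\sum_{k=0}^jc(x_k)\ge0$.
\end{Lemma}
\begin{IEEEproof}
We first show that the control has little influence on the angle. For $k<j$ we have $x_{k+1}=\omega((1+a)x_k+b)$ with $b=w^2v$ and
\[ a=w^2(y_k^2-1)(1+|v|^2)\ge2|b|. \]
Since $r_k>1$, it follows that $r_{k+1}\ge(1+a/2)r_k$, which proves the first claim. Put $\zeta_k=x_k/r_k$. The inequality $\big|z'/|z'|-z/|z|\big|\le2|z'-z|/|z'|$ for nonzero $z,z'$ gives
\[ |\zeta_{k+1}-\omega\zeta_k|\le\frac{a}{r_{k+1}}\le\frac2{r_k}-\frac2{r_{k+1}}. \]
Summing these inequalities and using $|\im\zeta_j|\le2/r_j$, we obtain $|\im(\omega^{j-k}x_k)|\le2$. This also holds for $k=j$. With $\sigma_k:=|\sin(\pi(j-k)\theta)|$ we conclude that $|y_k|\le2+r_k\sigma_k$, and hence
\begin{equation}\label{eq:angle}
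1+y_k^2\le6\,(1+r_k^2\sigma_k^2).
\end{equation}

Next we use the pigeonhole principle. Let $s>0$ and $n\ge1$, and split $\R/\mathbb Z$ into $J=\lceil\pi s\rceil$ arcs of equal length. One arc contains $m\theta$ for at least $n/J$ of the indices $m\in\{0,\ldots,n-1\}$. Subtracting the smallest of these indices from each of them, we find at least $n/J$ indices in the same range with $\langle m\theta\rangle\le1/J$. For these, $s|\sin\pi m\theta|\le1$. Therefore
\begin{equation}\label{eq:pigeon}
\sum_{m=0}^{n-1}\frac{2}{1+s^2\sin^2\pi m\theta}\ge\frac n{1+\pi s}.
\end{equation}

Since $r_k$ is nondecreasing, the set $\{j-k\mid r_k>s\}$ is empty or of the form $\{0,\ldots,n-1\}$. Also, the derivative of $s^4/(1+s^2\sigma^2)$ with respect to $s$ is at least $2s^3/(1+s^2\sigma^2)$. Thus \eqref{eq:pigeon} yields
\begin{align*}
\sum_{k=0}^j\frac{r_k^4}{1+r_k^2\sigma_k^2}
&\ge\int_0^\infty\sum_{k:\,r_k>s}\frac{2s^3}{1+s^2\sigma_k^2}\,ds\\
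&\ge\sum_{k=0}^j\int_0^{r_k}\frac{s^3\,ds}{1+\pi s}
\ge\sum_{k=0}^j\frac{r_k^4}{4(1+\pi r_k)}.
\end{align*}
Together with \eqref{eq:angle}, this gives
\[ \sum_{k=0}^jc(x_k)\ge\sum_{k=0}^j\Big(r_k^2-2r_k^3+\frac{25\,r_k^4}{2(1+\pi r_k)}\Big). \]
Each term on the right is nonnegative. For $r_k\le1/2$ we have $r_k^2\ge2r_k^3$, and otherwise $1+\pi r_k\le6r_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Returning to the origin.} If $|y|<1$, the control with $v=0$ and $w=(1-y^2)^{-1/2}$ leads to $0$ in one step. This covers all states with $r<1$.

Let $x=re^{\mathrm i\pi\varphi}$ with $r\ge1$, and let $p/q$ be the convergent with $q=Q_\theta(10r)$. For $v=0$ and $w=0$ we have $y_m=r\sin\pi(\varphi+m\theta)$. For $0\le m<q$, the numbers $\varphi+m\theta$ differ by less than $1/q$ from the points $\varphi+mp/q$, which form a grid of spacing $1/q$ in $\R/\mathbb Z$. Hence
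\[ |y_m|\le\frac{3\pi r}{2q}<\frac12 \]
for some $m<q$, and at this time we jump to $0$.

For each integer $i\ge0$, at most two grid points have a distance from $0$ in $[i/q,(i+1)/q)$. For these points $|y_m|\ge2r(i-1)/q$. Since $q\ge10r$,
\[ \sum_{m=0}^{q-1}\frac1{1+y_m^2}\le4+\sum_{i\ge1}\frac2{1+(2ri/q)^2}\le4+\frac{\pi q}{2r}\le\frac{2q}r. \]
We choose $\xi=y/(1+y^2)$ and $\eta=0$ in each of the at most $q$ steps. The term of $\ell$ with the factor $300$ then contributes at most $600r^3q$ in total, and the other terms contribute at most $5r^2$ per step. So the cost of this return is at most
\begin{equation}\label{eq:return}
605\,r^3Q_\theta(10r).
\end{equation}

\emph{Proof of (i).} We have $f(0,u)=\omega v$ for $w=1$. This and the return just constructed give (R1) and (R2).

Cut an arbitrary trajectory after each visit to the strip $y^2\le2$. Lemma~\ref{lem:block} applies to every piece that ends with such a visit. If the trajectory ends at $0$, then all pieces do, and \eqref{eq:c} and $c(0)=0$ give (R3). In general, the states $x_0,\ldots,x_{N-1}$ may end with a piece outside the strip, on which $r_k\le r_N$. Hence the objective in \eqref{eq:ocp} is at least
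\[ \sum_{k=0}^{N-1}|u_k-\bar u|^2+\Vf(x_N)-2N|x_N|^3. \]
If $\Vf(x)/|x|^3\to\infty$, it is thus coercive in the controls, and a minimizer exists.

\emph{Proof of (ii).} By \eqref{eq:diss}, $-\lambda(x)$ is at most \eqref{eq:return} for $r\ge1$. So the continuous function $\Vf+\lambda$ is nonnegative outside a compact set, and Lemma~\ref{lem:suff} applies.

\emph{Proof of (iii).} It suffices to work under the weaker assumption, say $|x_1^\star|\le R$ for all large $N$. We first show that it still implies \eqref{eq:linear}.

Let $|x|\le R$ and let $u$ be arbitrary. Define $u'=(v',w',0,0)$ by
\[ w'=\max\{1,|w|\},\qquad v'=\frac{f(x,u)}{\omega\,(w')^2}. \]
Then $f(0,u')=f(x,u)$ and $|w'-1|\le|w-1|$. Put $B=1+|v|^2$, $\chi=\min\{1,w^2\}$ and $g=|w|rB^2$. We have
\[ |v'|\le r+\chi|v|+\chi(1+R^2)Br. \]
Squaring, and using $\chi\le\min\{1,|w|\}$ and $\max\{1,|v|\}\le B$, gives
\[ |v'|^2\le R^2+|v|^2+Cg\le|v|^2+g^2+C, \]
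with constants depending only on $R$. On the other hand, \eqref{eq:aux} shows that
\[ \ell(x,u)\ge|v|^2+(w-1)^2+g^2-2R^3. \]
Therefore $\ell(0,u')=|v'|^2+(w'-1)^2\le\ell(x,u)+C$. We apply this to $(x,u)=(x_1^\star,u_1^\star)$. Since $\ell(0,\cdot)\ge0$, the right-hand side of \eqref{eq:shortcut} is at most $C$, and \eqref{eq:linear} follows.

We now construct a trajectory with a large gain. For large $r$, let $p/q$ be the convergent such that $q$ and the next denominator $q'$ satisfy
\[ q<r/30000\le q'=Q_\theta(r/30000), \]
and put $n=\lceil q'/4\rceil$. We move from $0$ to $re^{\mathrm i\pi/(2q)}$ with $w=1$ and $\xi=\eta=0$, at cost $r^2$. Then we let the state rotate for $n$ steps, with $v=0$, $w=0$ and with equality in \eqref{eq:aux}.

After $m<n$ rotations, the imaginary part of the state is $r\sin\pi\varphi_m$, where $\varphi_m=1/(2q)+m\theta$. Let $\psi_m=(2mp+1)/(2q)$. Then $\langle\psi_m\rangle\ge1/(2q)$, and $|\varphi_m-\psi_m|\le1/(4q)$ by \eqref{eq:cf}. Hence
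\[ |\sin\pi\varphi_m|\ge2\langle\varphi_m\rangle\ge\langle\psi_m\rangle. \]
Over $q$ consecutive indices, $\psi_m$ runs through the odd multiples of $1/(2q)$ modulo $1$. The corresponding sum of $\langle\psi_m\rangle^{-2}$ is thus at most
\[ 8q^2\sum_{i\ge0}(2i+1)^{-2}=\pi^2q^2<10q^2. \]
Since $q\le4n$, at most $n/q+1\le5n/q$ such groups cover $0,\ldots,n-1$. It follows that
\[ \sum_{m=0}^{n-1}\frac{300\,r^4}{1+r^2\sin^2\pi\varphi_m}\le15000\,r^2qn\le\tfrac12r^3n. \]
The remaining terms of $\ell$ contribute at most $2r^2+r+2-2r^3\le-\frac32r^3$ per step. We have found a trajectory with
\begin{equation}\label{eq:gain}
x_0=0,\quad|x_{n+1}|=r,\quad\sum_{k=0}^{n}\ell(x_k,u_k)\le r^2-r^3n.
\end{equation}
As $n\to\infty$ for $r\to\infty$, we can apply \eqref{eq:linear} with $N=n+1$. For large $r$ this yields
\[ \max_{|x|=r}\Vf(x)\ge r^3n-r^2-C(n+1)\ge\tfrac45r^3n\ge\tfrac15r^3q', \]
which is \eqref{eq:lower}.
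\end{IEEEproof}

\subsection{Consequences for the choice of the terminal cost}

Recall that a set is residual if it contains a countable intersection of open dense sets.

\begin{Corollary}\label{cor}
Consider \eqref{eq:family} with irrational $\theta$.

(i) The terminal cost $|x|^\nu$ is stabilizing if $\nu>\tau(\theta)+2$, and is not stabilizing if $0<\nu<\tau(\theta)+2$.

(ii) For even $\nu\ge4$, a stabilizing polynomial of degree at most $\nu$ exists if and only if $q_{k+1}=O(q_k^{\nu-3})$. In particular, a stabilizing polynomial exists if and only if $\theta$ is not a Liouville number.

(iii) For every function $F:[0,\infty)\to\R$ there is a residual set of irrational $\theta$ for which no terminal cost with $\Vf(x)\le F(|x|)$ for all large $|x|$ is stabilizing.
\end{Corollary}
\begin{IEEEproof}
We have $Q_\theta(r)=q_{k+1}$ for $q_k<r\le q_{k+1}$. So, for $s>0$, $Q_\theta(r)=O(r^s)$ is equivalent to $q_{k+1}=O(q_k^s)$. This holds for $s>\tau(\theta)-1$ and fails for $s<\tau(\theta)-1$. Statements (i) and (ii) now follow from Theorem~\ref{thm:main}.

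For (iii), put $H(q)=\max\{q,\,5F(30000(q+1))\}$. For each $n$, the set of $\theta$ with
\[ |\theta-p/q|<\frac1{2qH(q)} \]
for some reduced fraction with $q\ge n$ is open and dense. Let $\theta$ be an irrational number in all these sets. The approximating fractions are convergents, and \eqref{eq:cf} gives $q_{k+1}>H(q_k)$ for infinitely many $k$. At the corresponding radii $r=30000(q_k+1)$, the right-hand side of \eqref{eq:lower} exceeds $F(r)$.
\end{IEEEproof}

\begin{Remark}
(i) Suppose that $\Vf$ grows faster than $|x|^3$ but violates \eqref{eq:lower} at arbitrarily large radii. By Theorem~\ref{thm:main}, the closed loop is defined for every horizon, and for $\hat x_0=0$ and any choice of minimizers we have $\limsup_{N\to\infty}|\hat x_1|=\infty$. This is a statement about infinitely many horizons. We do not claim that every long horizon fails in this family.

(ii) Countable intersections of residual sets are residual. Hence, for a residual set of $\theta$, no stabilizing terminal cost is bounded by a computable function. This set has measure zero. Indeed, $\tau(\theta)=2$ for almost all $\theta$ \cite{Khi64}, and then $|x|^6$ is stabilizing. A quartic polynomial suffices exactly when the partial quotients of $\theta$ are bounded.

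(iii) The other remedy discussed in \cite{GZ24}, a compact state constraint, can be chosen without knowing $\theta$. On any disc centered at $0$ the storage function is bounded, and the return trajectories constructed above stay in the disc.
\end{Remark}

\subsection{Relation to the required supply}

In \cite[Section III-C]{GZ24} it is conjectured that a stabilizing terminal cost must, after normalization, dominate the negative required supply. Our proofs neither use nor settle this conjecture. Lemma~\ref{lem:nec} takes its place. It says that, for large $N$, the value $\Vf(x)$ covers the gain of every $N$-step trajectory from $0$ to $x$, up to an allowance of $C$ per step. In \eqref{eq:gain} the gain per step is of order $r^3$, so this allowance is negligible.

By \eqref{eq:diss} and \eqref{eq:gain}, the negative of \emph{every} storage function of \eqref{eq:family} obeys the lower bound \eqref{eq:lower}, and it obeys the upper bound \eqref{eq:return}. The least cost of returning to $0$ lies between the same bounds, since it majorizes $-\lambda$. In this family, the growth condition of \cite{GZ24} is therefore sharp up to constants. It demands the same radial growth as the optimal return cost, which is the natural Lyapunov-type terminal cost.

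\subsection{The scalar case}

Two states are needed for these phenomena. To prove this we use standard facts on semialgebraic functions \cite{BCR98,vdD98}. Sets and functions defined from polynomial inequalities by quantification over the reals are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. For large arguments, a semialgebraic function of one variable is continuous, monotone, of constant sign, and bounded in modulus by a power.

\begin{theorem}\label{thm:scalar}
Every regular problem with $n_x=1$ has a stabilizing polynomial terminal cost.
\end{theorem}
\begin{IEEEproof}
Call $\sigma\in\{-1,1\}$ \emph{good} if $-\lambda(x)$ is bounded from above by a power of $|x|$ as $\sigma x\to\infty$. By Lemma~\ref{lem:suff}, it suffices to show that both signs are good.

Let $g(x)$ be the point of least modulus in the closure of the interval $f(x,\R^{n_u})$. The function $g$ is semialgebraic. As $\sigma x\to\infty$, either $g(x)$ stays bounded, or $T(\sigma)g(x)\to\infty$ for a sign $T(\sigma)$. In the latter case,
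\begin{equation}\label{eq:succ}
T(\sigma)f(x,u)\ge|g(x)|
\end{equation}
for all $u$ and all large $\sigma x$. We distinguish three cases.

\emph{a) The function $g$ stays bounded.} Select a semialgebraic $u(x)$ with $|f(x,u(x))|\le|g(x)|+1$. Then $\ell(x,u(x))$ is bounded by a power, and $\sigma$ is good by \eqref{eq:diss}.

\emph{b) $T(T(\sigma))$ is defined and equals $\sigma$.} By symmetry, let $\sigma=1$. By \eqref{eq:succ} and the eventual monotonicity and continuity of $g$, for large $x$ the number $g(g(x))>0$ is the infimum of the states reachable from $x$ in two steps. If $g(g(x))\ge x$ for all large $x$, then trajectories starting far enough to the right never reach $0$, contradicting (R2). Hence $x-g(g(x))$ is eventually positive. Bounding its reciprocal by a power, we obtain $x-g(g(x))\ge2x^{-m}$ for some $m>0$ and all large $x$.

We can therefore select two semialgebraic controls that lead from $x$ into $(0,x-x^{-m}]$. There are $R\ge1$ and $m'>0$ such that, for all $x\ge R$, these controls are defined and cost at most $x^{m'}$. After at most $x^{m+1}+1$ repetitions the state lies in $(0,R)$. By \eqref{eq:diss},
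\[ -\lambda(x)\le(x^{m+1}+1)\,x^{m'}+\max_{[0,R]}|\lambda|, \]
so $\sigma$ is good.

\emph{c) Neither a) nor b) applies to $\sigma$.} Since there are only two signs, $T(\sigma)=-\sigma$ and one of these cases applies to $-\sigma$. Then $-\sigma$ is good. By \eqref{eq:succ} and \eqref{eq:diss}, applied to one step with the control $\bar u$, $\sigma$ is good as well.
\end{IEEEproof}

\section{Illustrative example}\label{sec:example}

Polynomial terminal costs can also fail for a problem with integer coefficients, and for all long horizons. Let $x=(a,t)\in\R^2$, $u=(u_1,u_2,u_3)$, $\bar u=(0,0,1)$ and
\begin{align*}
a^+&=u_1,\\
t^+&=(1+u_3^2)(t-1)+2(1+a^2)\big[(1-u_1u_2)^2+u_2^2\big],\\
\ell(x,u)&=|x|^2+|u-\bar u|^2+a^2(4-t).
\end{align*}

\begin{theorem}\label{thm:integer}
This problem is regular, and $\Vf(x)=e^{3|x|}$ is stabilizing. Every stabilizing terminal cost satisfies $\Vf(0,3n+7)\ge2^{n-1}$ for all large integers $n$. If $\Vf(x)\le C(1+|x|)^\nu$ with an integer $\nu\ge2$, then $V_N(0)=-\infty$ for every $N\ge\nu+2$.
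\end{theorem}
\begin{IEEEproof}
For a step from $(a,t)$ to $(a^+,t^+)$, define the ratio $z=(1+a^2)/(1+(a^+)^2)$. By the first inequality in \eqref{eq:aux},
\begin{equation}\label{eq:t}
t^+\ge t-1+2z\quad\text{if }t\ge1.
\end{equation}
We call a step \emph{tight} if $u_3=0$ and $u_2=u_1/(1+u_1^2)$. Tight steps satisfy $t^+=t-1+2z$ for every $t$.

Condition (R1) holds because $a^+=u_1$ and $\partial t^+/\partial u_3=-2$ at $(0,\bar u)$. To reach $(a,t)$ from $0$, take $u_1=a$. If $t\le1$, take $u_2=0$ and $u_3=\sqrt{1-t}$. If $t>1$, take $u_3=0$, and obtain $u_2\in[0,\sqrt t]$ from the intermediate value theorem.

To return from $x$, use at most $2|x|+1$ tight steps with $z=1/4$ until $t\le0$. Then take $u_1=0$ and solve
\[ (1+u_3^2)(1-t)=2(1+a^2)(1+u_2^2) \]
with $u_2=0$ or $u_3=0$. This leads to $0$, with $u_3^2\le2(1+a^2)$ and $u_2^2\le1-t$. Thus (R2) holds. The cost of the return is at most a polynomial in $|x|$ times $16^{|x|}$, which is $o(e^{3|x|})$.

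For (R3), with $\kappa=1$, cut a trajectory from $0$ to $0$ after each state with $t<1$. Let $x_i,\ldots,x_j$ be one of the pieces. We have to show that $\sum_{k=i}^ja_k^2(4-t_k)\ge0$, which is clear if $i=j$. Otherwise put $E_k=(1+a_k^2)e^{t_k-1}$, so that $a_k^2t_k\le E_k$. By \eqref{eq:t} and $e^{2z-1}\ge2z$, we have $E_{k+1}\ge2E_k$ for $i\le k<j$. Since $t_j<1\le t_{j-1}$, the last step has $z<1/2$, so $a_j^2>1$. Therefore
\[ \sum_{k=i}^ja_k^2t_k\le2E_j\le2(1+a_j^2)\le4a_j^2. \]
The problem is thus regular. By \eqref{eq:diss} and Lemma~\ref{lem:suff}, $e^{3|x|}$ is stabilizing.

For the lower bounds, let $z\ge2$ and $n\ge1$. Move from $0$ to $(\sqrt{z^n-1},7)$ as above, and then take $n$ tight steps with ratio $z$. Each $a_k^2$ with $1\le k\le n$ enters the total cost once as a control and once as a state, with the combined coefficient $6-t_k\le-1$. Consequently,
\[ V_{n+1}(0)\le-z^n+Cn^3z^2+\Vf\big(0,\,7+n(2z-1)\big) \]
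with an absolute constant $C$. For $z=2$, Lemma~\ref{lem:nec} gives the exponential lower bound. For $n>\nu$, letting $z\to\infty$ gives the last claim.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusion}

For regular polynomial problems, every sufficiently large terminal cost is stabilizing, and with a scalar state a polynomial is large enough. With two states, the required growth cannot be bounded in terms of the degree and the size of the coefficients. In the family \eqref{eq:family} it is determined, up to constants, by the continued fraction of the rotation parameter. Our lower bounds concern terminal costs that are chosen independently of the horizon. We leave open whether an arbitrary given terminal cost can be made to fail for \emph{every} long horizon, and how far beyond exponential the required growth can go for problems with integer coefficients.

\end{document}
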